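\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\PR}{\mathbf{P}}
\newcommand{\ER}{\mathbf{E}}
\newcommand{\AU}{\mathcal{A}}
\newcommand{\FU}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VU}{\mathcal{V}}
\newcommand{\RU}{\mathrm{R}}
\DeclareMathOperator{\logit}{logit}

\title[Cover's Theorem with Errors]{Cover's Theorem with Errors: Near-Linear Separability of Every Point Set in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By Cover's theorem, random labels on $n$ points in general position in $\mathbb{R}^d$ are linearly separable with a probability that does not depend on the points.
We prove that this remains true for separability with any number $m \le n/2$ of errors, up to a factor $C^d$ with an absolute constant $C$.
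The probability is the binomial tail multiplied by $(1 + (n-2m)^2/(nd))^d$.
For fixed comparable class sizes and an error rate bounded away from zero, we find the permutation \emph{p}-value of the best linear classifier on an arbitrary point set with the same precision.
In the large-sample limit, the factor in front of the Kolmogorov--Smirnov tail $e^{-2u^2}$ turns out to be the expected number of halving hyperplanes of $4u^2 + d$ random points.
The proof also shows that learning a half-space takes $\Omega(d/\varepsilon)$ examples under every distribution that gives no mass to hyperplanes.
\end{abstract}

\maketitle

\section{Introduction}
A linear classifier fitted to a small biomedical dataset always makes fewer errors than coin tossing, even if the features carry no information about the classes.
To take such a classifier seriously, one needs to know how often meaningless labels would be fitted equally well.
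Zhiyanov, Shklyaev, Galatenko, Galatenko and Tonevitsky~\cite{ZSG} turned this question into a homogeneity test and bounded its \emph{p}-value for two features.
Their bounds improve under assumptions on the distribution of the features, and they lose a factor exponential in the number of errors.

This leaves the basic question open: how large is the \emph{p}-value, and how much does it really depend on the data?
We answer it for any number of features and with no distributional assumptions.

Formally, let $S \subset \mathbb{R}^d$ be a set of $n \ge d+1$ points in \emph{general position}, i.e., any $d+1$ of them are affinely independent.
Split $S$ at random into classes $Y$ and $Z$.
As in~\cite{ZSG}, let $\AU'_{\le m}$ be the event that some half-space misclassifies at most $m$ points in total.
If the labels are independent and fair, then Cover's theorem~\cite{Cover} gives
\[
    \PR(\AU'_{\le 0}) = 2^{1-n} \sum_{i \le d} \binom{n-1}{i}
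\]
for every $S$.
The error-free case has been studied extensively; see the review in~\cite{Kuch}.

Much less is known for $m > 0$.
The case $d = 1$ is the null distribution of Hodges' sign test~\cite{Hodges}.
Random high-dimensional data were treated by the replica method in~\cite{GD}.
Talagrand~\cite{Tal} proved that a class of sets with covering numbers $(V/\varepsilon)^v$ inflates the tail $u^{-1} e^{-2u^2}$ of the empirical process by at most $(K(V) u^2/v)^v$.
For half-planes and the pinned Brownian sheet, the correct power of $u$ was found in~\cite{AS}.
These results give upper bounds or concern particular distributions.

In comparison, our bounds are two-sided, hold for each individual $S$, and are uniform in $n$, $m$ and $d$.
We first extend Cover's theorem to all $m$.
We then fix the class sizes, as in~\cite{ZSG}.
Here the points do matter, and we show that they enter only through the numbers of $j$-facets of $S$.

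The main difficulty is the lower bound.
For a general class of the same VC dimension it is false, since most classifiers may be almost identical.
We show that this cannot happen for half-spaces.
For this purpose we adapt the deletion argument of~\cite{ESS, AMS} for sums of cell complexities.
We use an exponent below $2$, allow slowly varying weights, and arrange the induction so that its total cost is only $C^d$.

\section{Results}
Throughout, $c$ and $C$ are positive constants that may change from line to line.
They are absolute, except that they may depend on the parameter $\eta$ when it is present.
\emph{They never depend on the dimension.}
We write
\[
    a \asymp b \quad \text{if} \quad C^{-d}\, b \le a \le C^{d}\, b.
\]
Let $\UU$ be the family of subsets of $S$ cut off by half-spaces, including $\varnothing$ and $S$.

\subsection{Independent labels}
Let $Y$ be uniformly distributed over all $2^n$ subsets of $S$.

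\begin{theorem}\label{thm:cover}
For every $d \ge 1$, every $S$ in general position and every integer $0 \le m \le n/2$,
\[
    \PR(\AU'_{\le m}) \asymp \left( 1 + \frac{(n-2m)^2}{nd} \right)^{d} \, 2^{-n} \sum_{h \le m} \binom{n}{h}.
\]
\end{theorem}

The binomial tail is the \emph{p}-value of one classifier chosen in advance.
Thus the first factor is the effective number of tests performed when a linear classifier is fitted, and it is the same for all point sets.

\subsection{Conditional bounds}
Now let $Y$ be a uniform $k$-subset of $S$, and let $l = n - k$.
This is the law of two exchangeable samples conditioned on their union $X = S$.
Consider the statistic
\[
    D = \max_{U \in \UU} D(U), \qquad D(U) = \frac{|Y \cap U|}{k} - \frac{|Z \cap U|}{l}.
\]
The best balanced accuracy of a linear classifier is $(1+D)/2$.
For $k = l$, we have $\AU'_{\le m} = \{ D \ge 1 - 2m/n \}$.

\begin{definition}
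Let $E_j$ be the number of \emph{$j$-facets} of $S$, i.e., oriented hyperplanes through $d$ points of $S$ with exactly $j$ points strictly on the positive side.
For $\delta > 0$, let $F_j = \PR(D(U) \ge \delta)$, where $U$ is any fixed $j$-subset of $S$.
\end{definition}

The number $F_j$ is a hypergeometric tail, namely the \emph{p}-value of Fisher's exact test.

\begin{theorem}\label{thm:cond}
Let $\eta > 0$, $\eta \le k/n \le 1 - \eta$, $0 < \delta \le 1 - \eta$ and $\delta^2 n \ge Cd$.
Then, for every $S$ in general position,
\[
    \PR(D \ge \delta \mid X = S) \asymp \delta^{2d} \sum_{j} E_j F_j.
\]
\end{theorem}

In other words, the Bonferroni bound is too large by the factor $\delta^{-2d}$, whatever the geometry of the data.

\subsection{Integral bounds}
Let $\FU$ be a \emph{projectively continuous} distribution on $\mathbb{R}^d$, i.e., every hyperplane has probability zero.
For two independent samples from $\FU$, the statistic $\sqrt{kl/n}\, D$ converges in distribution to the supremum $D_{\FU}$ of the $\FU$-Brownian bridge over all half-spaces~\cite[Section 3.7]{VW}.

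Let $\RU$ be the $\FU$-measure of the positive side of a randomly oriented hyperplane through $d$ independent points from $\FU$.
Let $M_{\FU}(h)$ be the expectation of $E_h$ for a sample of $2h + d$ points, i.e., the expected number of oriented \emph{halving hyperplanes}.
Denote by $\bar\Phi$ the standard normal tail.

\begin{theorem}\label{thm:int}
Let $u \ge C\sqrt{d}$.
\begin{enumerate}[wide, labelindent=0pt, label=C\arabic*), ref=C\arabic*]
\item \label{c1} For every projectively continuous $\FU$,
\[
    \PR(D_{\FU} \ge u) \asymp \left( \frac{u^2}{d} \right)^{d} \ER\, \bar\Phi\left( \frac{u}{\sqrt{\RU(1-\RU)}} \right).
\]
\item \label{c2} If, in addition, $2u^2$ is an integer, then
\[
    \PR(D_{\FU} \ge u) \asymp M_{\FU}(2u^2)\, e^{-2u^2}.
\]
\item \label{c3} For $d = 2$ and each large $u$, there is an $\FU$ with a density such that
\[
    \PR(D_{\FU} \ge u) \ge u^2 e^{c\sqrt{\ln u}}\, e^{-2u^2}.
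\]
\end{enumerate}
\end{theorem}

For $d = 1$ we have $M_{\FU} = 2$, which agrees with the classical tail $2e^{-2u^2}$.
For $d \ge 2$, part~\ref{c2} shows that finding the order of the tail is equivalent to finding the expected number of halving hyperplanes, a problem studied in~\cite{BS, LR}.
In the plane, Dey's bound $M_{\FU}(h) = O(h^{4/3})$~\cite{Dey} gives the factor $O(u^{8/3})$ for every $\FU$, whereas covering numbers give $O(u^3)$.
The power saving of~\cite{OAI} transfers in the same way.
By~\ref{c3}, the factor $u^2$ found in~\cite{AS} is not valid uniformly over distributions.

\subsection{Homogeneity test}
The dependence on $S$ in Theorem~\ref{thm:cond} is limited.

\begin{corollary}[Linear test]\label{cor:test}
Under the assumptions of Theorem~\ref{thm:cond}, put $\lambda = \delta\sqrt{n}$.
Then
\[
    \frac{1}{\lambda} \left( \frac{c\lambda^2}{d} \right)^{d} \max_j F_j
    \le \PR(D \ge \delta \mid X = S)
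    \le \left( \frac{C\lambda^2}{d} \right)^{d} \max_j F_j.
\]
\end{corollary}

Hence no assumption on projectively continuous features, normality included, can improve the distribution-free \emph{p}-value by more than a factor $C^d \lambda$.

\subsection{Permutational test}
Plain label permutations estimate a \emph{p}-value with additive error.
This is of little use for the very small values needed after screening many sets of features.
Consider instead the estimator of Karp, Luby and Madras~\cite{KLM}.
Put $\Sigma = \sum_{U \in \UU} F_{|U|}$.
Draw $U$ with probability $F_{|U|}/\Sigma$, draw $Y$ conditionally on $D(U) \ge \delta$, and return $\Sigma / |\{ V \in \UU : D(V) \ge \delta \}|$.

\begin{corollary}\label{cor:perm}
Under the assumptions of Theorem~\ref{thm:cond}, the mean of $\lceil (C/\delta^2)^d \varepsilon^{-2} \rceil$ independent draws estimates $\PR(D \ge \delta \mid X = S)$ with relative error at most $\varepsilon$, with probability at least $3/4$.
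\end{corollary}

For a given $\delta$, the number of draws depends neither on $n$ nor on $S$.

\subsection{Application to learning half-spaces}
The geometric fact behind our lower bounds also settles the metric entropy of half-spaces.

\begin{theorem}\label{thm:pack}
Let $\FU$ be any projectively continuous distribution on $\mathbb{R}^d$ and $0 < \varepsilon < 1$.
The largest number of half-spaces whose pairwise symmetric differences have probability greater than $\varepsilon$ is $\asymp \varepsilon^{-d}$.
Consequently, for $\varepsilon \le c$, any algorithm that learns every half-space to error $\varepsilon$ with probability at least $1/2$ needs at least $cd/\varepsilon$ random labelled examples, even if it knows $\FU$.
\end{theorem}

The upper estimate is of the type proved by Haussler~\cite{Hau}.
The lower bound on the number of examples was proved for the uniform distribution by Long~\cite{Long} and for log-concave distributions by Balcan and Long~\cite{BL}.

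\section{Discussion}
With independent labels, the logarithm of the probability of near-linear separability is determined by $n$, $m$ and $d$ up to $O(d)$.
With fixed class sizes, the $j$-facets of the data are the only further information needed.
Thus the appearance of $k$-sets in~\cite{ZSG} is not an artifact of the proof: it persists with many errors and in the Gaussian limit.

The results have three limitations.
We have not computed the constants, so for small datasets the \emph{p}-value should be estimated numerically, for example as in Corollary~\ref{cor:perm}.
Theorem~\ref{thm:cond} excludes very unequal classes and, unlike Theorem~\ref{thm:cover}, error rates tending to zero.
Finally, \cite{ZSG} also considers the event $\AU_{\le m}$ that each class has at most $m$ errors.
For it we obtain only upper bounds, through $\AU_{\le m} \subset \{ D \ge 1 - m/k - m/l \}$.

\section{Proofs}
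We identify $x \in S$ with the great sphere $\{ w : \langle w, (x,1) \rangle = 0 \}$ in the unit sphere $\mathbb{S}^d \subset \mathbb{R}^{d+1}$.
Each $w \in \mathbb{S}^d$ defines the set $U(w) = \{ x \in S : \langle w, (x,1) \rangle > 0 \} \in \UU$.
Put $\rho(U,V) = |U \triangle V|$.
Functions on $\UU$ are applied to points of $\mathbb{S}^d$ through $U(\cdot)$.

A subset $T \subset S$ of size $t \ge d+1$ cuts $\mathbb{S}^d$ into relatively open \emph{faces}, whose closures are projectively equivalent to simple polytopes.
Faces of dimensions $d$ and $0$ are \emph{cells} and \emph{vertices}.
There are $2\binom{t}{d}$ vertices, and each is in the closure of $2^s \binom{d}{s}$ faces of dimension $s$.

For $T = S$, the cells correspond to the members of $\UU$.
Let $\VU$ be the set of vertices, and let $I(v)$ be the set of $d$ spheres through $v \in \VU$.
We call $|U(w)|$ the \emph{level} of $w$, so $E_j$ counts vertices of level $j$.
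We have $|\UU| \asymp |\VU| \asymp (n/d)^d$.
Choosing a vertex of each cell gives a map
\begin{equation}\label{eq:map}
    \UU \to \VU, \quad U \mapsto v, \quad \text{at most $2^d$-to-one, with } U(v) \subset U \text{ and } \rho(U, U(v)) \le d.
\end{equation}

\subsection{Counting close classifiers}
Part (a) of the first lemma is a form of the ball-volume bound of Chazelle and Welzl~\cite{CW}.

\begin{lemma}\label{lem:large}
{\rm (a)} For $U \in \UU$ and an integer $0 \le L \le n$, at least $\sum_{i \le d} \binom{L}{i}$ sets $V \in \UU$ satisfy $\rho(U,V) \le L$.

{\rm (b)} If $d \le j_0 \le j \le n - d - j_0$, then $E_j \ge 2^{-d-1} \binom{j_0}{d} / n$.
\end{lemma}

\begin{proof}
(a) We use induction for all generic central arrangements of at least $L$ hyperplanes in $\mathbb{R}^{d+1}$.
The cases $L = 0$ and $d = 0$ are trivial.
Delete a hyperplane $h$ that supports a facet of the given region.
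At least $\sum_{i \le d} \binom{L-1}{i}$ regions of the smaller arrangement are within distance $L-1$ of it.
By induction inside $h$, started from that facet, at least $\sum_{i \le d-1} \binom{L-1}{i}$ of these regions are split by $h$.
All resulting regions are within distance $L$, and Pascal's rule completes the step.

(b) By (a) for $U = \varnothing$ and by~\eqref{eq:map}, at least $2^{-d}\binom{j_0}{d}$ vertices have level at most $j_0$.
Consider the great circles formed by $d-1$ spheres.
Each vertex lies on $d$ circles, and each circle has at most $2n$ vertices.
Hence at least $d\, 2^{-d-1} \binom{j_0}{d} / n$ circles contain an open arc of level at most $j_0$.
The opposite arc has level at least $n - d + 1 - j_0 > j$.
Levels of consecutive arcs differ by one, and the vertex between them has the smaller level.
So each of these circles contains a vertex of level $j$.
It remains to divide by $d$.
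\end{proof}

We now show that typical balls are not much larger than (a) guarantees.

\begin{definition}
Let $A \ge 1$.
A weight $\omega \colon \UU \to [1/A, 1]$ is \emph{$A$-smooth} if $\omega(U) \le 2\omega(V)$ whenever $\rho(U,V) \le n/A$.
\end{definition}

For Theorems~\ref{thm:cover} and~\ref{thm:pack}, only $A = 1$ and $\omega \equiv 1$ are needed.
Let $\bar\omega$ be the mean of $\omega$ over $\VU$.
For a face $K$, put $\omega(K) = \max_{w \in K} \omega(w)$, and let $f(K)$ be the number of faces in its closure.
With a large absolute constant $C_0$, set
\[
    t_0 = \lceil C_0\, d A \ln(2A) \rceil, \qquad t_1 = \lceil t_0 \sqrt{t_0/d}\, \rceil, \qquad \alpha = 11/10.
\]

\begin{lemma}\label{lem:cells}
Let $\omega$ be $A$-smooth, $t_1 \le t \le n$, and let $T$ be a uniform $t$-subset of $S$.
Then
\[
    \ER \sum_{K \text{ cell of } T} \omega(K) f(K)^{\alpha} \le C^d\, \bar\omega \binom{t}{d}.
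\]
\end{lemma}

\begin{proof}
For a face $K$ of dimension $s$, let $f_i(K)$ count the faces of its closure of \emph{codimension} $i$.
Then
\begin{equation}\label{eq:seidel}
    f(K) \le 2^s f_s(K) \le 2^{s+1} f_{\lfloor s/2 \rfloor}(K).
\end{equation}
The first inequality holds since each vertex lies in $2^s$ faces.
The second is Seidel's observation~\cite{Sei}: for a generic height function, each vertex is the lowest or the highest vertex of a face of dimension $\lceil s/2 \rceil$.
For $t_0 \le t \le n$ and $0 \le i \le s \le d$, put
\[
    \Psi_{s,i}(T) = \sum_{\dim K = s} \omega(K) f_i(K)^{\alpha}, \qquad
    \varphi_{s,i}(t) = \frac{\ER\, \Psi_{s,i}(T)}{2\bar\omega \binom{t}{d} \binom{d}{s}}.
\]
In particular, $\varphi_{0,0} = 1$.

\emph{Good samples.}
Call $T$ \emph{good} if it meets every set $U \triangle V$, $U, V \in \UU$, of size greater than $n/A$.
In this case $\omega$ varies by a factor of at most $2$ on each face.
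The $\varepsilon$-net theorem~\cite{BEHW} bounds the probability that $T$ is not good by $2\Pi\, 2^{-t/(2A)}$, where $\Pi \le 4(2et/d)^{2d}$ is the maximal number of traces of these sets on $2t$ points.
It applies because $T$ can be coupled to contain $t$ independent uniform points of $S$.

Any $t+1$ spheres form at most $2 \cdot 3^d \binom{t+1}{d}$ faces, and each $\Psi_{s,i}$ is at most the cube of this number.
With $y = t/d$, the product of this cube, the above probability and $(t+1)A$ is at most
\begin{equation}\label{eq:bad}
    \bigl( (Cy)^7\, 2^{-y/(2A)} \bigr)^d \le 1, \qquad t \ge t_0,
\end{equation}
if $C_0$ is large.
Since $\bar\omega \ge 1/A$, bad samples contribute at most $1$ to each normalized inequality below.

\emph{Deletion.}
Let $t > t_0$, $i < s$ and $h \in T$.
For a face $K \not\subset h$, let $f_i^h(K)$ count only the faces of codimension $i$ that are not contained in $h$.
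An $s$-face $K'$ of $T \setminus \{h\}$ is either unaffected by $h$, or is split into $s$-faces $K_1$, $K_2$ and the section $K_0 = K' \cap h$.
In the latter case,
\[
    f_i^h(K_1) + f_i^h(K_2) = f_i(K') + f_i(K_0), \qquad f_i^h(K_1),\, f_i^h(K_2) \le f_i(K').
\]
By convexity, $f_i^h(K_1)^\alpha + f_i^h(K_2)^\alpha \le f_i(K')^\alpha + f_i(K_0)^\alpha$.
If $T \setminus \{h\}$ is good, then $\omega(K_1), \omega(K_2) \le \omega(K') \le 2\omega(K_0)$.
Therefore,
\[
    \sum_{\substack{\dim K = s \\ K \not\subset h}} \omega(K) f_i^h(K)^\alpha
    \le \Psi_{s,i}(T \setminus \{h\}) + 2 \sum_{\substack{\dim K_0 = s-1 \\ K_0 \subset h}} \omega(K_0) f_i(K_0)^\alpha.
\]

Sum this over $h \in T$.
For a given $K$, there are $t - d + s$ spheres not containing it, and each of its faces of codimension $i$ lies in $i$ of them.
Since $(1-a)^\alpha \ge 1 - \alpha a$, the left sides add up to at least $(t - d + s - \alpha i)\Psi_{s,i}(T)$.
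Each $K_0$ is counted $d - s + 1$ times.
Taking expectations and normalizing, we obtain
\begin{equation}\label{eq:rec}
    (t - d + s - \alpha i)\, \varphi_{s,i}(t) \le (t-d)\, \varphi_{s,i}(t-1) + 2s\, \varphi_{s-1,i}(t) + 1.
\end{equation}

\emph{Initial values.}
Put $g(t) = \max(1, (t_1/t)^{1/5})$, so that $g(t_0) \ge (t_0/d)^{1/10}$.
If $v$ is a vertex of $K$, then $K$ contains points at distance $\rho \le d \le n/A$ from $v$.
Thus $\omega(K) \ge \omega(v)/2$ always, and $\omega(K) \le 4\omega(v)$ for good $T$.
For $t = t_0$, we have $f_i(K) \le \binom{t_0}{i} \le e^d (t_0/d)^s$.
Hence~\eqref{eq:seidel} gives $f_i(K)^\alpha \le C^d g(t_0)^s f_s(K)$.
Counting incidences between faces and vertices, we get
\[
    \varphi_{s,i}(t_0) \le B\, g(t_0)^s \quad \text{for all } s, i, \qquad \text{where } 1 \le B \le C^d.
\]

\emph{Induction.}
Let $b_{s,i} = \max_{t_0 \le t \le n} \varphi_{s,i}(t)/g(t)^s$.
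We claim that
\begin{equation}\label{eq:step}
    b_{s,i} \le b := 45 \max(B, b_{s-1,i}) \qquad \text{if } s \ge 1 \text{ and } i \le 2s/3.
\end{equation}
Indeed, $s - \alpha i \ge 4s/15$, and
\[
    \left( \frac{g(t-1)}{g(t)} \right)^s \le \left( 1 - \frac{s}{t} \right)^{-1/5} \le 1 + \frac{s}{5(t-d)}.
\]
If $\varphi_{s,i}(t-1) \le b\, g(t-1)^s$, then the right side of~\eqref{eq:rec} is at most
\[
    \bigl( (t - d + s/5)\, b + 2s\, b_{s-1,i} + 1 \bigr) g(t)^s \le (t - d + 4s/15)\, b\, g(t)^s.
\]
So~\eqref{eq:step} follows by induction on $t$.

Let $B_s$ be the maximum of $B$ and all $b_{s',i}$ with $s' \le s$.
For $s \ge 1$, inequality~\eqref{eq:seidel} reduces any codimension to $i = \lfloor s/2 \rfloor$ at the cost of a factor $C^s$.
Keeping this $i$, apply~\eqref{eq:step} for as long as it is allowed.
We stop in a dimension $s' \le 3s/4$.
Hence $B_s \le C^s B_{\lfloor 3s/4 \rfloor}$.
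The exponents form a geometric series, so $B_d \le C^{4d} B$.
Since $g(t) = 1$ for $t \ge t_1$, one more application of~\eqref{eq:seidel} completes the proof.
\end{proof}

For $v \in \VU$, put
\[
    b(v,L) = |\{ u \in \VU : \rho(u,v) \le L \}|, \qquad G_r(v) = \sum_{u \in \VU} e^{-\rho(u,v)/r}.
\]
By random sampling as in~\cite{CS}, a large ball produces a cell with many faces in expectation.
We need this with probability $c^d$.
To get it, we pass to a spread link of a set family, a device familiar from work on sunflowers~\cite{ALWZ}.

\begin{lemma}\label{lem:small}
If $\omega$ is $A$-smooth and $d \le L \le dn/(4t_1)$, then
\[
    \sum_{v \in \VU} \omega(v)\, b(v,L)^{1/10} \le (CL/d)^{d/10} \sum_{v \in \VU} \omega(v).
\]
\end{lemma}

\begin{proof}
Put $t = \lfloor dn/(4L) \rfloor$ and $q = t/n$.
Then $t \ge t_1 \ge 4d$, $L \le n/16$ and $d/(8L) \le q \le d/(4L) \le 1/4$.
Fix $v$ and condition a uniform $t$-subset $T$ on containing $I(v)$.
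Write $T' = T \setminus I(v)$.

Let $\mathcal{J}$ be the family of distinct sets $I(u) \setminus I(v)$ with $\rho(u,v) \le L$.
Then $|\mathcal{J}| \ge 2^{-d-1} b(v,L)$.
For each $J \in \mathcal{J}$, fix one corresponding vertex $u_J$.
Choose $Q \subset S$ that maximizes
\[
    \mu(Q) = \sum_{J \in \mathcal{J},\, J \supset Q} q^{|J \setminus Q|}.
\]
The maximum $\mu$ satisfies $\mu \ge \mu(\varnothing) \ge q^d |\mathcal{J}|$.

Let $N$ count the sets $J \in \mathcal{J}$ such that $J \supset Q$, $J \setminus Q \subset T'$, and no sphere of $T'$ strictly separates $u_J$ from $v$.
The inclusion $J \setminus Q \subset T'$ has probability at least $(q/2)^{|J \setminus Q|}$.
There are at most $L$ separating spheres, all outside $J \cup I(v)$.
Given the inclusion, they are avoided with probability at least $(1-2q)^L \ge e^{-d}$.
Thus $\ER N \ge (2e)^{-d} \mu$.
Grouping pairs $J, J'$ by $Q' = J \cap J'$, we also have
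\[
    \ER N^2 \le \sum_{J, J' \supset Q} q^{|J \setminus Q| + |J' \setminus J|}
    \le \sum_{J \supset Q} q^{|J \setminus Q|} \sum_{Q' \subset J} \mu(Q') \le 2^d \mu^2.
\]
By the Paley--Zygmund inequality, $N \ge c^d \mu$ with probability at least $c^d$.

The counted vertices $u_J$ lie in different faces of $T$, because the sets $J \cap T'$ are different.
Each of them is in the closure of one of the $2^d$ cells around $v$.
So one of these cells has $f(K) \ge 2^{-d} N$, and
\[
    \ER \Bigl( \sum_{K \text{ around } v} \omega(K) f(K)^{1/10} \Bigm| I(v) \subset T \Bigr)
    \ge c^d\, \omega(v) \bigl( q^d\, b(v,L) \bigr)^{1/10}.
\]
Multiply by $\PR(I(v) \subset T) = \binom{t}{d} / \binom{n}{d}$ and sum over $v$.
A cell $K$ has at most $f(K)$ vertices, so by Lemma~\ref{lem:cells} the left side becomes at most $C^d \bar\omega \binom{t}{d}$.
Since $q \ge d/(8L)$, the lemma follows.
\end{proof}

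\begin{lemma}\label{lem:G}
If $r \ge 1$, $\omega$ is $A$-smooth and $A \le (n/(dr))^{3/5}$, then
\[
    \sum_{v \in \VU} \omega(v)\, G_r(v)^{1/10} \le (Cr)^{d/10} \sum_{v \in \VU} \omega(v).
\]
\end{lemma}

\begin{proof}
Put $y = n/(dr) \ge 1$.
Then $t_1/d \le C y^{19/20}$, so $L_* := dn/(4t_1) \ge c\, d r y^{1/20}$.
Let $L_i = 2^i dr$, $i \ge 0$.
If $i$ is the least index with $\rho(u,v) \le L_i$, then $e^{-\rho(u,v)/r} \le e^{d/2} e^{-L_i/(2r)}$.
Therefore,
\[
    e^{-d/2} G_r(v) \le \sum_{i \colon L_i \le L_*} b(v, L_i)\, e^{-2^{i-1} d} + |\VU|\, e^{-c d y^{1/20}}.
\]
The last term is at most $(Cr)^d$, since $|\VU| \le 2(eyr)^d$.
Take the power $1/10$, which is subadditive, and apply Lemma~\ref{lem:small}.
It remains to note that $\sum_i (2^i e^{-2^{i-1}})^{d/10} \le C^d$.
\end{proof}

\subsection{Two bounds for the maximum}
We treat both label models together.
For independent labels, put $\xi(U) = n/2 - |Y \triangle U|$.
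For fixed class sizes, put $p = k/n$ and
\[
    \xi(U) = |Y \cap U| - p|U| = (kl/n)\, D(U).
\]

Let $\rho = \rho(U,V) > 0$.
In both models, $\ER(\xi(V) \mid \xi(U)) = \theta\, \xi(U)$ with $-1 \le \theta \le 1 - \rho/n$.
Explicitly, $\theta = 1 - 2\rho/n$ in the first model, and
\[
    \theta = 1 - \frac{|U \setminus V|}{|U|} - \frac{|V \setminus U|}{n - |U|}
\]
in the second, where $0/0 = 0$.
Given $\xi(U)$, the set $Y \triangle U$ is uniform of a given size in the first model.
In the second, $Y \cap U$ and $Y \setminus U$ are independent and uniform of given sizes.
Hoeffding's bound on exponential moments for sampling without replacement~\cite{Hoe} gives
\begin{equation}\label{eq:hoef}
    \PR\bigl( \pm(\xi(V) - \theta\, \xi(U)) \ge y \bigm| \xi(U) \bigr) \le e^{-y^2/(2\rho)}, \qquad y \ge 0.
\end{equation}

Let $\pi(z) = \PR(\xi(U) = z)$, $j = |U|$ and $a = pj + z$.
On the support of $\pi$, the ratio $\pi(z+1)/\pi(z)$ equals
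\begin{equation}\label{eq:ratio}
    \frac{n/2 - z}{n/2 + z + 1} \qquad \text{or} \qquad \frac{(j-a)(k-a)}{(a+1)(l-j+a+1)},
\end{equation}
respectively.
It decreases in $z$.
Since $a(l-j+a) - (j-a)(k-a) = nz$, in both models
\begin{equation}\label{eq:decay}
    \pi(z+1) \le (1 - z/n)\, \pi(z), \qquad z > 0.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $0 < x \le n/2$, $r = 8n^2/x^2$ and $\mathcal{B}_v = \{ \xi(v) \ge x \}$.
Then
\[
    \PR\Bigl( \max_{\UU} \xi \ge x \Bigr) \ge \sum_{v \in \VU} \frac{\PR(\mathcal{B}_v)}{3\, G_r(v)}.
\]
\end{lemma}

\begin{proof}
We may discard events of probability zero.
Let $\rho = \rho(u,v) > 0$ and $y = x\rho/(2n)$.
By~\eqref{eq:decay},
\[
    \PR(\xi(v) \ge x + y \mid \mathcal{B}_v) \le (1 - x/n)^{\lfloor y \rfloor} \le 2e^{-\rho/r}.
\]
If $x \le \xi(v) < x + y$, then $\theta\, \xi(v) \le x - y$.
By~\eqref{eq:hoef}, the event $\mathcal{B}_u$ then has conditional probability at most $e^{-\rho/r}$.
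Hence $\PR(\mathcal{B}_u \mid \mathcal{B}_v) \le 3e^{-\rho/r}$, which is also true for $\rho = 0$.

Let $N$ be the number of events $\mathcal{B}_u$ that occur.
Then $\ER(N \mid \mathcal{B}_v) \le 3G_r(v)$ and
\[
    \PR(N > 0) = \sum_v \PR(\mathcal{B}_v)\, \ER(1/N \mid \mathcal{B}_v).
\]
Jensen's inequality completes the proof; this last step is de Caen's bound~\cite{deC}.
\end{proof}

The upper bound uses chaining, in the spirit of~\cite{Tal}.

\begin{lemma}\label{lem:upper}
Let $K \ge 1$ and $1 \le r \le n/d$.
Suppose that $\beta \colon \UU \to (0,\infty)$ satisfies
\[
    \beta(U) \le \beta(V)\, e^{K\rho(U,V)/r}, \qquad \PR(|\xi(U)| \ge x - y) \le \beta(U)\, e^{Ky/\sqrt{r}}
\]
for all $U, V \in \UU$ and $y \ge 0$.
Then, with $C$ depending only on $K$,
\[
    \PR\Bigl( \max_{\UU} |\xi| \ge x \Bigr) \le (C/r)^d \sum_{U \in \UU} \beta(U).
\]
\end{lemma}

\begin{proof}
Put $L_i = 2^{-i} dr$ and $x_i = x - 2^{-i/4} d\sqrt{r}$.
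Let $\mathcal{N}_i \subset \UU$ be a maximal family with pairwise distances greater than $L_i$.
For large $i$, it equals $\UU$.
The balls of radius $\lfloor L_i/2 \rfloor$ around its members are disjoint.
By Lemma~\ref{lem:large}(a), each has at least $(L_i/(4d))^d$ elements.
Thus
\begin{equation}\label{eq:net}
    \sum_{V \in \mathcal{N}_i} \beta(V) \le (C\, 2^i / r)^d \sum_{U \in \UU} \beta(U).
\end{equation}

If $\max |\xi| \ge x$, take the least $i$ such that $|\xi(V)| \ge x_i$ for some $V \in \mathcal{N}_i$.
For $i = 0$ and a given $V$, this has probability at most $e^{Kd} \beta(V)$.

For $i \ge 1$, assign to $V$ in advance a set $U \in \mathcal{N}_{i-1}$ with $\rho(U,V) \le L_{i-1}$.
By minimality, $|\xi(U)| < x_{i-1}$.
Split this event according to the integer $h \ge 0$ for which $h\sqrt{r} < x_{i-1} - |\xi(U)| \le (h+1)\sqrt{r}$.
By~\eqref{eq:hoef} and $|\theta| \le 1$, the contribution of $V$ is at most
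\[
    \sum_{h \ge 0} \beta(U)\, e^{K(d+h+1)} \cdot 2 \exp\left( -\frac{(x_i - x_{i-1})^2 + h^2 r}{2L_{i-1}} \right)
    \le C^d \beta(V) \exp(-c\, d\, 2^{i/2}).
\]
Here we used $L_{i-1} \le dr$ and $\sum_h e^{Kh - h^2/(2d)} \le C^d$.
Now sum over $V$ using~\eqref{eq:net}, and note that $\sum_i (2^i e^{-c 2^{i/2}})^d \le C^d$.
\end{proof}

We record one more consequence of~\eqref{eq:ratio}.
Let $0 < \delta \le 1$ and $x \ge c\delta n$.
Suppose that $0 < \pi(z) \le (1 + C\delta)\, \pi(z+1)$ at the lattice points with $|z - x| \le 1/\delta + 2$.
By monotonicity of the ratio, the second inequality also holds for all smaller $z$.
Let $\pi_0$ be the value of $\pi$ at the first lattice point $z \ge x$.
Summing geometric series and using~\eqref{eq:decay}, we get
\begin{equation}\label{eq:geom}
    \PR(\xi(U) \ge x) \ge \frac{c\pi_0}{\delta}, \qquad
    \PR(\xi(U) \ge x - y) \le \frac{C\pi_0}{\delta}\, e^{C\delta y}, \quad y \ge 0.
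\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Put $x = n/2 - m$, $\delta = 2x/n$ and $\lambda = \delta\sqrt{n}$.
Let $F$ be the binomial tail in the statement.
Then $\AU'_{\le m} = \{ \max \xi \ge x \}$, and $\PR(\xi(U) \ge x) = F$ for every $U$.

Let $C_1$ be a large absolute constant.
If $\lambda^2 \le C_1 d$, the claim follows from $F \le \PR(\AU'_{\le m}) \le 1$ and the standard estimate $F \ge c e^{-C\lambda^2}$.
Assume that $\lambda^2 > C_1 d$.

Apply Lemma~\ref{lem:G} with $\omega \equiv 1$ and $r = 32/\delta^2$.
By Markov's inequality, $G_r(v) \le (Cr)^d$ for at least half of the vertices.
Lemma~\ref{lem:lower} gives
\[
    \PR(\AU'_{\le m}) \ge c^d \delta^{2d} |\VU|\, F \ge (c\lambda^2/d)^d F.
\]

If $\delta > 1/2$, the upper bound is the union bound $|\UU| F$.
If $\delta \le 1/2$, the first ratio in~\eqref{eq:ratio} satisfies the assumption of~\eqref{eq:geom}, because $1/\delta = \delta n/\lambda^2$.
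Since $\xi(U)$ is symmetric, Lemma~\ref{lem:upper} applies with $\beta \equiv CF$ and $r = \delta^{-2}$.
It gives the bound $(C\lambda^2/d)^d F$.
\end{proof}

For fixed class sizes, put $x = p(1-p)\delta n$ and $\lambda = \delta\sqrt{n}$, so that $\{ D \ge \delta \} = \{ \max \xi \ge x \}$.
The next lemma replaces the tails $F_j$ by a smooth weight.

\begin{lemma}\label{lem:tails}
Under the assumptions of Theorem~\ref{thm:cond}, there are $c_0 = c_0(\eta) > 0$, $F_* > 0$ and $\omega_0, \dots, \omega_n \in [1/\lambda, 1]$ such that
\begin{enumerate}[label={\rm (\roman*)}]
\item $|\ln \omega_{j+1} - \ln \omega_j| \le C\lambda\sqrt{\ln\lambda} \, / n$;
\item $F_j \le C F_* \omega_j$ for all $j$, and $F_j \ge c F_* \omega_j$ if $\omega_j > 1/\lambda$;
\item $F_j \ge c F_*$ for at least $n/\lambda$ integers $j \in [\eta n/4,\, n - \eta n/4]$;
\item if $\delta \le c_0$, then $\PR(\xi(U) \ge x - y) \le C F_*\, \omega_{|U|}\, e^{C\delta y}$ for all $U$ and $y \ge 0$.
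\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(\tau) = -\tau\ln\tau - (1-\tau)\ln(1-\tau)$, $\sigma_1 = \tau + (1-p)\delta$ and $\sigma_0 = \tau - p\delta$.
A set $U$ of size $\tau n$ has $\xi(U) = x$ exactly when it contains the fractions $\sigma_1$ of $Y$ and $\sigma_0$ of $Z$.
For $\sigma_0, \sigma_1 \in [0,1]$, define
\[
    \Lambda(\tau) = H(\tau) - pH(\sigma_1) - (1-p)H(\sigma_0) = \delta^2 \int_{-p}^{1-p} \kappa(y)\, \psi(\tau + \delta y)\, dy,
\]
and put $\Lambda = \infty$ otherwise.
The second expression is Taylor's formula, with
\[
    \psi(\tau) = \frac{1}{\tau(1-\tau)}, \qquad \kappa(y) = \min\bigl( p(1-p-y),\, (1-p)(p+y) \bigr).
\]
Since $\psi'' \ge 32$, we have $\Lambda'' \ge c\delta^2$.

The minimizer $\tau_*$ of $\Lambda$ is interior and satisfies
\[
    \logit \tau_* = p \logit \sigma_1 + (1-p) \logit \sigma_0.
\]
As $\psi'$ changes sign only at $1/2$, we have $\sigma_0 \le 1/2 \le \sigma_1$ at $\tau_*$.
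Hence $\tau_* = p\sigma_1 + (1-p)\sigma_0 \in [\eta/2, 1 - \eta/2]$.
Since $\sigma_0 + (1 - \sigma_1) \ge \eta$, one of the two logits on the right is bounded, and then so is the other.
Fix $c_0 \le \eta^2/8$, depending only on $\eta$, such that $\sigma_0, \sigma_1 \in [2c_0, 1 - 2c_0]$ at $\tau_*$.

Call $j = \tau n$ \emph{central} if $\sigma_0, \sigma_1 \in [c_0, 1 - c_0]$.
This includes all $\tau$ with $|\tau - \tau_*| \le c_0$, and in this range $\Lambda'' \le C\delta^2$.
Set
\[
    F_* = \lambda^{-1} e^{-n\Lambda(\tau_*)}, \qquad
    \omega_j = \max\bigl( e^{-n(\Lambda(j/n) - \Lambda(\tau_*))},\, 1/\lambda \bigr).
\]
The first term of the maximum is the larger one only for $|\tau - \tau_*| \le C\sqrt{\ln\lambda}/\lambda$.
Since $\lambda$ is large, this range is central, and $|\Lambda'| \le C\delta^2 \sqrt{\ln\lambda}/\lambda$ on it.
This proves (i).

Let $j$ be central and $|z - x| \le 1/\delta + 2$.
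All four factors of the second ratio in~\eqref{eq:ratio} are at least $cn$, and $z \le C\delta n$.
Its reciprocal is therefore at most $1 + (nz + n + 1)/(cn)^2 \le 1 + C\delta$, and~\eqref{eq:geom} applies.
By Stirling's formula, $\pi_0$ is within a constant factor of $n^{-1/2} e^{-n\Lambda(j/n)}$.
This proves (ii) and (iv) for central $j$.
Taking $|j - n\tau_*| \le n/\lambda$ gives (iii).

Let $j$ be non-central and $\delta \le c_0$.
Then $\min(j, n-j) \le 2c_0 n$, and Hoeffding's inequality gives
\[
    \PR(\xi(U) \ge x - y) \le \exp\left( -\frac{x^2 - 2xy}{c_0 n} \right) \le e^{-2\lambda^2 + C\delta y}.
\]
Since $n\Lambda(\tau_*) \le n\Lambda(1/2) \le \lambda^2$, both (ii) and (iv) follow.

Finally, let $j$ be non-central and $\delta > c_0$.
Then $\Lambda(j/n) \ge \Lambda(\tau_*) + c$.
The bounds $e^{NH(a/N)}/(N+1) \le \binom{N}{a} \le e^{NH(a/N)}$ give
\[
    F_j \le (n+1)^2 e^{-n\Lambda(j/n)} \le C F_*/\lambda,
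\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond} and Corollaries~\ref{cor:test},~\ref{cor:perm}]
Put $\omega(U) = \omega_{|U|}$ and $W = \sum_j E_j F_j$.
By (iii) and Lemma~\ref{lem:large}(b) with $j_0 = \lfloor \eta n/8 \rfloor$, together with (ii),
\begin{equation}\label{eq:W}
    c^d F_* |\VU| / \lambda \le W \le C F_* |\VU|.
\end{equation}
Vertices of weight $1/\lambda$ contribute at most $|\VU|/\lambda$ to $\sum_v \omega(v)$.
Hence (ii) gives the first of the following relations, and (i) with~\eqref{eq:map} gives the second:
\begin{equation}\label{eq:W2}
    F_* \sum_{v \in \VU} \omega(v) \asymp W, \qquad
    \Sigma \le C F_* \sum_{U \in \UU} \omega(U) \le C^d W.
\end{equation}

\emph{Upper bound.}
If $\delta > c_0$, the union bound $\Sigma$ suffices.
Otherwise, apply Lemma~\ref{lem:upper} with $r = \delta^{-2}$ and $\beta(U) = C F_* (\omega(U) + \omega(S \setminus U))$.
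Its assumptions follow from (i), (iv) and $\xi(S \setminus U) = -\xi(U)$.
By~\eqref{eq:W2}, the resulting bound is $C^d \delta^{2d} W$.

\emph{Lower bound.}
Let $r = 8n^2/x^2$, which is within a constant factor of $\delta^{-2}$.
By (i), the weight $\omega$ is $A$-smooth with $A = C\lambda\sqrt{\ln\lambda}$.
If $A \le (n/(dr))^{3/5}$, then Lemma~\ref{lem:G} applies to $\omega$.
Otherwise $\lambda \le Cd^4$.
In that case we apply the lemma to the constant weight and use $1/\lambda \le \omega \le 1$, losing only a factor $\lambda \le C^d$.
In both cases, (ii) and~\eqref{eq:W2} yield
\[
    \sum_{v \in \VU} \PR(\mathcal{B}_v)\, G_r(v)^{1/10} \le (Cr)^{d/10}\, W.
\]
Since $W = \sum_v \PR(\mathcal{B}_v)$, the vertices with $G_r(v) \le (Cr)^d$ carry at least half of $W$.
Lemma~\ref{lem:lower} now gives the bound $c^d \delta^{2d} W$.

Corollary~\ref{cor:test} follows from~\eqref{eq:W}, since $\max_j F_j$ is within a constant factor of $F_*$.
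For Corollary~\ref{cor:perm}, let $P$ be the \emph{p}-value.
The estimator has mean $P$ by the identity used at the end of the proof of Lemma~\ref{lem:lower}.
It is bounded by $\Sigma \le (C/\delta^2)^d P$.
Thus its variance is at most $(C/\delta^2)^d P^2$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int},~\ref{c1}]
Apply Theorem~\ref{thm:cond} with $k = l = n/2$, $\eta = 1/2$ and $\delta = 2u/\sqrt{n}$, and average over the sample.
We get
\[
    \PR\bigl( \sqrt{n}\, D/2 \ge u \bigr) \asymp (4u^2/n)^d\, 2\binom{n}{d}\, \ER F_J,
\]
where, given $\RU$, the index $J$ is binomial with parameters $n - d$ and $\RU$.

Let $n \to \infty$.
Then $J/n \to \RU$ in probability.
By the central limit theorem for the hypergeometric law, $F_J \to \bar\Phi(u/\sqrt{\RU(1-\RU)})$ in probability.
For $\RU \in \{0,1\}$ the limit is $0$ by Chebyshev's inequality.
Bounded convergence proves~\ref{c1} at the continuity points of the law of $D_{\FU}$.
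Both sides are left-continuous in $u$, so it holds at the remaining points as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int},~\ref{c2}]
Put $h = 2u^2$ and $\zeta = 1 - 4\RU(1-\RU)$.
As in~\cite{BS},
\[
    M_{\FU}(h) = 2\binom{2h+d}{d} \binom{2h}{h} 4^{-h}\, \ER(1-\zeta)^h \asymp (h/d)^d\, h^{-1/2}\, \ER(1-\zeta)^h.
\]
Lemma~\ref{lem:large}(b) with $j_0 = j = h$ implies $\ER(1-\zeta)^h \ge c^d h^{-1/2}$.

Let $\zeta_0 = K\sqrt{d/h}$ with a large absolute $K$.
Since $h \ge Cd$, we may assume $\zeta_0 \le 1/2$.
The event $\zeta > \zeta_0$ contributes at most $e^{-K\sqrt{dh}}$ to $\ER(1-\zeta)^h$, which is less than half of the total.

The random variable in~\ref{c1} is $\bar\Phi(\sqrt{2h/(1-\zeta)})$.
By Mills' inequalities, it is always at most $C h^{-1/2} e^{-h} (1-\zeta)^h$.
For $\zeta \le \zeta_0$, it is at least
\[
    c h^{-1/2} e^{-h} (1-\zeta)^h e^{-2h\zeta^2} \ge c^d h^{-1/2} e^{-h} (1-\zeta)^h.
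\]
Substituting these bounds into~\ref{c1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int},~\ref{c3}]
Let $N = 2\lceil u/2 \rceil$.
T\'oth~\cite{Toth} constructed $N$ points in general position with at least $N e^{c\sqrt{\ln N}}$ halving lines.
Let $\FU$ be uniform on sufficiently small equal discs around them.
With probability at least $e^{c\sqrt{\ln N}}/N$, two independent points fall into the two discs of a halving pair.
Then $|\RU - 1/2| \le 1/N$, so the normal tail in~\ref{c1} is at least $c\, e^{-2u^2}/u$.
The claim follows from~\ref{c1} with $d = 2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Suppose that $M$ half-spaces have pairwise distances greater than $\varepsilon$.
On a large sample $S$, their traces have pairwise distances greater than $\varepsilon n$.
By Lemma~\ref{lem:large}(a), $M (\varepsilon n/(4d))^d \le |\UU|$, so $M \le (C/\varepsilon)^d$.

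The lower bound is trivial unless $\varepsilon \le c$.
By the uniform law of large numbers, there is a sample $S$ of size $n \ge d/\varepsilon$ on which the frequency of every symmetric difference of two half-spaces is within $\varepsilon$ of its probability.
Apply Lemma~\ref{lem:small} with $\omega \equiv 1$ and $L = 2\varepsilon n$.
At least half of the vertices have $b(v,L) \le (C\varepsilon n/d)^d$.
A maximal family of such vertices with pairwise distances greater than $L$ therefore has at least $(c/\varepsilon)^d$ members.
The corresponding half-spaces are more than $\varepsilon$ apart.

The last claim follows by Long's argument~\cite{Long}.
Choose the target uniformly from $M \ge (c/\varepsilon)^d$ half-spaces with pairwise distances greater than $2\varepsilon$.
Adding examples if necessary, assume that their number is $N \ge d+1$.
Fix the unlabelled examples and the randomness of the algorithm.
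There are at most $2(eN/d)^d$ possible label vectors, and each output is within $\varepsilon$ of at most one target.
Hence $1/2 \le 2(eN/d)^d / M$, i.e., $N \ge cd/\varepsilon$.
For small $\varepsilon$ this exceeds $d+1$, so no examples were added.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZSG} A.~P. Zhiyanov, A.~V. Shklyaev, A.~V. Galatenko, V.~V. Galatenko, and A.~G. Tonevitsky, ``Statistical verification of linear classifiers,'' arXiv:2501.14430, 2025.

\bibitem{Cover} T.~M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol.~14, 1965.

\bibitem{Kuch} F. Kuchelmeister, ``On the probability of linear separability through intrinsic volumes,'' arXiv:2404.12889, 2024.

\bibitem{Hodges} J.~L. Hodges, ``A bivariate sign test,'' \emph{Ann. Math. Statist.}, vol.~26, 1955.

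\bibitem{GD} E. Gardner and B. Derrida, ``Optimal storage properties of neural network models,'' \emph{J. Phys. A}, vol.~21, 1988.

\bibitem{Tal} M. Talagrand, ``Sharper bounds for Gaussian and empirical processes,'' \emph{Ann. Probab.}, vol.~22, 1994.

\bibitem{AS} R.~J. Adler and G. Samorodnitsky, ``Tail behaviour for the suprema of Gaussian processes with applications to empirical processes,'' \emph{Ann. Probab.}, vol.~15, 1987.

\bibitem{ESS} H. Edelsbrunner, R. Seidel, and M. Sharir, ``On the zone theorem for hyperplane arrangements,'' \emph{SIAM J. Comput.}, vol.~22, 1993.

\bibitem{AMS} B. Aronov, J. Matou\v{s}ek, and M. Sharir, ``On the sum of squares of cell complexities in hyperplane arrangements,'' \emph{J. Combin. Theory Ser. A}, vol.~65, 1994.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{BS} I. B\'ar\'any and W. Steiger, ``On the expected number of $k$-sets,'' \emph{Discrete Comput. Geom.}, vol.~11, 1994.

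\bibitem{LR} B. Leroux and L. Rademacher, ``Improved bounds for the expected number of $k$-sets,'' \emph{Discrete Comput. Geom.}, vol.~70, 2023.

\bibitem{Dey} T.~K. Dey, ``Improved bounds for planar $k$-sets and related problems,'' \emph{Discrete Comput. Geom.}, vol.~19, 1998.

\bibitem{OAI} OpenAI, ``A power saving for planar halving lines,'' preprint, github.com/openai/math, 2026.

\bibitem{KLM} R.~M. Karp, M. Luby, and N. Madras, ``Monte-Carlo approximation algorithms for enumeration problems,'' \emph{J. Algorithms}, vol.~10, 1989.

\bibitem{Hau} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~69, 1995.

\bibitem{Long} P.~M. Long, ``On the sample complexity of PAC learning half-spaces against the uniform distribution,'' \emph{IEEE Trans. Neural Netw.}, vol.~6, 1995.

\bibitem{BL} M.-F. Balcan and P.~M. Long, ``Active and passive learning of linear separators under log-concave distributions,'' in \emph{Proc. COLT}, 2013.

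\bibitem{CW} B. Chazelle and E. Welzl, ``Quasi-optimal range searching in spaces of finite VC-dimension,'' \emph{Discrete Comput. Geom.}, vol.~4, 1989.

\bibitem{Sei} R. Seidel, ``The upper bound theorem for polytopes: an easy proof of its asymptotic version,'' \emph{Comput. Geom.}, vol.~5, 1995.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol.~4, 1989.

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

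\bibitem{deC} D. de Caen, ``A lower bound on the probability of a union,'' \emph{Discrete Math.}, vol.~169, 1997.

\bibitem{Toth} G. T\'oth, ``Point sets with many $k$-sets,'' \emph{Discrete Comput. Geom.}, vol.~26, 2001.

\end{thebibliography}

\end{document}
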